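\documentclass[11pt,a4paper]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\CC}{\mathbb C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\trans}{\mathsf T}

\title{Neural network realization of refinement iterates\\with rational masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
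For a finitely supported mask, the $n$-th refinement iterate of a compactly supported continuous
piecewise linear seed has an exact ReLU realization with $O(n)$ weights, in every dimension. We ask
what remains of this theorem for recursive filters, whose masks are infinite but have rational
symbols.

On the line, every fixed rational mask admits exact realizations of depth $O(n)$ with $O(n^2)$
weights. The construction adds geometric tails to the finite window of the cascade, and we determine
the masks for which a bounded window suffices. When the mask may change with the stage, the
quadratic order is sharp at linear depth, already for one pole per stage. At unrestricted depth it
is sharp up to a logarithm.

In the plane the theorem fails by an exponential margin. We exhibit one rational symbol, with
rational coefficients and a nonnegative, exponentially decaying mask, whose $n$-th iterate requires
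at least $2^{n-2}/n$ nonzero weights. This bound is unconditional and allows arbitrary depth and
arbitrary real weights. On the line, a single square root in the symbol has the same effect.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A summable real mask $(c_j)_{j\in\Z^d}$ defines a binary refinement operator and a symbol,
\begin{equation}
\label{eq:V}
 (Vf)(t)=\sum_{j\in\Z^d}c_jf(2t-j),
 \qquad
 c(z)=\sum_{j\in\Z^d}c_jz^j .
\end{equation}
Let the seed $f$ be compactly supported and continuous piecewise linear (CPwL). For $d=1$ and a
finite mask, Daubechies et al.\ \cite{refinable} showed that $V^nf$ is the output of a ReLU network
of fixed width and depth $O(n)$. Other constructions use a loop controller \cite{loop} or a
two-chart atlas \cite{atlas}. The theorem now covers stage-dependent matrix masks \cite{liwang} and
affine refinement on lattices of any dimension \cite{lattice,periodization}. All of these results
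assume that the masks have a common finite support. The accompanying lower bounds count affine
pieces and are linear in $n$.

The construction of Gantumur \cite{atlas} shows where this assumption is needed. There the cascade
is first defined on an infinite-dimensional fiber, which holds the sequences $(f(t+i))_{i\in\Z}$.
Its branch identities remain valid for summable sequences and masks. Finite support is what allows
a padded window of finitely many coordinates to be propagated on its own. This suggests asking
whether the mask has to be finite, or only has to have a finite memory.

Masks with finite memory are the recursive filters, that is, the masks with rational symbol. They
include the masks of cardinal spline interpolation and of the Butterworth wavelets \cite{HV}. Their
iterates are still CPwL, with $O(2^{dn})$ pieces on a fixed cube, and are still determined by
finitely many parameters. Thus counting pieces or parameters does not distinguish them from finite
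masks. We show that their exact realization is nevertheless a different problem, and that the answer
depends on the dimension.

\subsection{Main result and contribution}

The \emph{size} of a network is the number of its nonzero weights and biases. Since the iterates
need not have compact support, we realize them on a fixed interval or square.

\begin{theorem}[Main theorem, informal form]
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every rational mask on $\Z$, the iterate $V^nf$ has an exact realization of width $O(n)$,
depth $O(n)$, and size $O(n^2)$.
\item The cascade of such a mask stays in a space of bounded dimension if and only if
$c(z)=p(z)g(z)/g(z^2)$, where $p$ is a Laurent polynomial and $g$ is rational without zeros or poles
on the unit circle. In that case fixed width and depth $O(n)$ suffice.
\item For generic stage-dependent masks with one pole each, the least size at linear depth is
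$\Theta(n^2)$. At any depth the size is $\Omega(n^2/\log n)$.
\item For the mask on $\Z^2$ with symbol
\[
 c(x,y)=\frac{8}{\bigl(4-(x+x^{-1})y^{-1}\bigr)(2-y)}
\]
and a nodal hat seed, every realization of $V^nf$ on $[-1,1]^2$ has size at least $2^{n-2}/n$.
\end{enumerate}
\end{theorem}

All statements concern exact realization in real arithmetic. The lower bounds do not restrict
approximation. We also leave one gap: for a single fixed rational mask on $\Z$ outside the class in
(ii), we prove that the window must grow linearly, but not that every network has superlinear size.

The upper bound rests on the fact that discarding every other entry of a geometric sequence squares
its ratio. Each pole therefore costs one extra coordinate, which moves along the orbit
$\zeta,\zeta^2,\zeta^4,\ldots$ as the cascade proceeds. The same fact underlies fast coefficient
extraction for rational series \cite{BM}. To turn the resulting matrix product into a network we use
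the two-pass scheme of \cite{refinable,atlas}. Symbols of the form in (ii) appear in the work of
Strang, Strela and Zhou \cite{SSZ} on compactly supported refinable functions with infinite masks.
Related conditions on poles characterize regular sequences among Mahler functions \cite{BCCD}.

The lower bounds measure the dimension, over a subfield of $\CC$, of the span of products of network
values. This measure is due to Shoup and Smolensky \cite{SS}, who applied it to linear circuits, and
Lokam \cite{Lokam} combined it with independent square roots in the study of matrix rigidity.
Krishnan and Mossel \cite{KM} used the rational span of the values themselves to prove depth--width
tradeoffs for ReLU networks. What is new here is that refinement iterates make this measure large.
In (iv), the symbol is fixed and has small integer coefficients, yet $n$ refinement steps produce
$2^{n-2}$ independent square roots.

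\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and converts digit-driven matrix products into networks.
Section~\ref{sec:tails} constructs the tail windows and proves (i), and Section~\ref{sec:bounded}
proves (ii). Section~\ref{sec:products} establishes the dimension bound and deduces (iii).
Section~\ref{sec:exp} proves (iv), together with a univariate counterpart for an algebraic symbol.

\section{Preliminaries}
\label{sec:prelim}

We first express the iterates through a product of symbols. We then record the network construction
used for all upper bounds, keeping track of its dependence on the state dimension.

\subsection{Networks, masks, and iterates}

A network of depth $D$ has $D$ hidden ReLU layers and an affine output layer. Its width is the
largest number of units in a hidden layer. It \emph{realizes} a function on a set if the two agree
at every point of that set.

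We identify a summable sequence with its Laurent series on the unit circle, or on the unit torus if
$d=2$, and write $[z^k]u=u_k$. A mask on $\Z$ is \emph{rational of order at most $L$}, where
$L\ge1$, if its symbol is a quotient of real polynomials of degree at most $L$ with no pole on the
unit circle.

Let $V_0,\ldots,V_{n-1}$ be operators of the form \eqref{eq:V}, with symbols
$c^{[0]},\ldots,c^{[n-1]}$. Induction on $n$ gives
\begin{equation}
\label{eq:iterate}
 F_n(t):=(V_{n-1}\cdots V_0f)(t)=\sum_{k\in\Z^d}a_kf(2^nt-k),
 \qquad
 a(z)=\prod_{m=0}^{n-1}c^{[m]}\bigl(z^{2^m}\bigr),
\end{equation}
with powers taken coordinatewise. The sum is locally finite, so $F_n$ is CPwL. We call the cascade
\emph{stationary} if all the masks are equal, in which case $F_n=V^nf$. Until
Section~\ref{sec:exp}, all masks are univariate.

Let $(\Lambda u)_k:=u_{2k}$. Then
\begin{equation}
\label{eq:projection}
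 \Lambda\bigl(u(z)v(z^2)\bigr)=(\Lambda u)(z)\,v(z).
\end{equation}
For $b\in\{0,1\}$ define the branch maps $T_{m,b}u:=\Lambda(z^{-b}c^{[m]}u)$. Their entries
$c^{[m]}_{b+2i-\ell}$ are those of the infinite branch matrices in \cite{atlas}. If
$k=\sum_{m<n}b_m2^m$ with $b_m\in\{0,1\}$, then $n$ applications of \eqref{eq:projection} give
\begin{equation}
\label{eq:digits}
 (a_{2^nq+k})_{q\in\Z}=\Lambda^n(z^{-k}a)=T_{n-1,b_{n-1}}\cdots T_{0,b_0}1 .
\end{equation}

\subsection{From digit products to networks}

We use two tools from \cite{atlas}. The first is the scalar readout \cite[Proposition~3.2]{atlas}:
if $h$ is CPwL on $[0,1]$ and $h(0)=h(1)$, then $t\mapsto h(2^nt\bmod1)$ is realized on $[0,1]$ with
fixed width and depth $O(n)$. The second is the gate
\[
 \Pi_A(\beta,v):=\ReLU\bigl(v-A(1-\beta)\bigr)-\ReLU\bigl(-v-A(1-\beta)\bigr),
 \qquad A>0,\quad 0\le\beta\le1,
\]
applied to each coordinate of a vector. It satisfies $\Pi_A(1,v)=v$ and $\Pi_A(\beta,0)=0$, and also
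$\Pi_A(0,v)=0$ when $|v|\le A$.

\begin{lemma}[Realization of digit products]
\label{lem:network}
Fix a compactly supported CPwL function $f$ and a compact interval $J$. Let $B_{m,b}$, for
$0\le m<n$ and $b\in\{0,1\}$, be real $w\times w$ matrices with at most $\sigma$ nonzero entries
each, where $\sigma\ge w$. Suppose that there are vectors $u,\lambda_q\in\R^w$ with
\[
 a_{2^nq+k}=\lambda_q^\trans B_{n-1,b_{n-1}}\cdots B_{0,b_0}u
 \qquad\text{for all } q\in\Z \text{ and } k=\textstyle\sum_{m<n}b_m2^m .
\]
Then $\sum_ka_kf(2^nt-k)$ is realized on $J$ with width at most $Cw$, depth at most $Cn$, and size
at most $C\sigma n$, where $C$ depends only on $f$ and $J$.
\end{lemma}

\begin{proof}
Expanding $f$ in nodal hats on a fine partition writes it as a finite sum of translates of CPwL
functions $h$ supported in $[\frac14,\frac34]$. On $J$, the target is therefore a sum of boundedly
many translates of functions
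\[
 G(t)=\sum_{0\le k<2^n}a_{2^nq+k}\,h(2^nt-k).
\]
Put $\rho(t):=\ReLU(t)-\ReLU(t-1)$. Since $G$ vanishes outside $(0,1)$, we have $G=G\circ\rho$, and
it suffices to realize $G$ on $[0,1]$.

First compute $H=h(2^nt\bmod1)$ while carrying $t$. Set $x_n=t$ and $\psi_n=H\lambda_q$, and for
$m=n-1,\ldots,0$ compute
\begin{align*}
 \beta_m&=\rho\bigl(2^{n+2}(x_{m+1}-\tfrac12)\bigr),
 \qquad x_m=2x_{m+1}-\beta_m,\\
 \psi_m&=B_{m,0}^\trans\Pi_A(1-\beta_m,\psi_{m+1})+B_{m,1}^\trans\Pi_A(\beta_m,\psi_{m+1}).
\end{align*}
The output is $u^\trans\psi_0$. If $H=0$, then every $\psi_m$ vanishes, and so does $G(t)$.

If $H\ne0$, then $t=2^{-n}(k+\tau)$ with $\frac14\le\tau\le\frac34$ and $k=\sum_{m<n}b_m2^m$.
Suppose that $x_{m+1}=2^{-m-1}(\tau+\sum_{i\le m}b_i2^i)$, as is the case for $m=n-1$. Then
$x_{m+1}<\frac12$ if $b_m=0$, and $x_{m+1}\ge\frac12+2^{-n-2}$ if $b_m=1$. Hence $\beta_m=b_m$, and
$x_m$ has the same form. Choose $A$ larger than $\|h\|_\infty$ times the maximum norm of each of the
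finitely many vectors $\lambda_q$ and $B_{m,b_m}^\trans\cdots B_{n-1,b_{n-1}}^\trans\lambda_q$. Then
$\psi_m=B_{m,b_m}^\trans\psi_{m+1}$ at every step, and the output is $Ha_{2^nq+k}=G(t)$.

Each step has bounded depth, width $O(w)$, and size $O(\sigma)$.
\end{proof}

\section{Tail windows for rational masks}
\label{sec:tails}

For an infinite mask, the vectors in \eqref{eq:digits} are not confined to a finite set of
coordinates. In this section we add geometric tails to the coordinate vectors and show that the
branch maps are sparse in the enlarged basis.

\subsection{Tail coordinates}

Let $\Omega:=\{\zeta\in\CC:|\zeta|\ne0,1\}$. For $\zeta\in\Omega$ and $j\ge0$, define
\[
 e_{\zeta,j}(z):=\Bigl(z\frac{d}{dz}\Bigr)^j\frac1{1-z/\zeta}.
\]
Its only pole on the Riemann sphere is $\zeta$, of order $j+1$. If $|\zeta|>1$, its coefficients are
$k^j\zeta^{-k}$ for $k\ge0$ and zero for $k<0$. If $|\zeta|<1$, they are $-k^j\zeta^{-k}$ for $k<0$
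and zero for $k\ge0$. In both cases
\begin{equation}
\label{eq:tail}
 \Lambda e_{\zeta,j}=2^je_{\zeta^2,j}.
\end{equation}

For an integer $R\ge0$ and a finitely supported $\mu:\Omega\to\Z_{\ge0}$, let $E(R,\mu)$ be the
space of complex rational functions with poles of order at most $R$ at $0$ and $\infty$, of order at
most $\mu(\zeta)$ at each $\zeta\in\Omega$, and with no pole on the unit circle. By partial
fractions, it has the basis
\begin{equation}
\label{eq:basis}
 \{z^i:|i|\le R\}\cup\{e_{\zeta,j}:0\le j<\mu(\zeta)\}.
\end{equation}
Its dimension is $2R+1+|\mu|$, where $|\mu|:=\sum_\zeta\mu(\zeta)$.

Let $c^{[0]},\ldots,c^{[n-1]}$ be rational of order at most $L$, and let $\pi_m(\zeta)\ge0$ be the
order of the pole of $c^{[m]}$ at $\zeta\in\Omega$. Define
\[
 \nu:=\sum_{m<n}|\pi_m|,
 \qquad
 \mu_*:=\max_{\xi\in\Omega}\sum_{m<n}\pi_m\bigl(\xi^{2^m}\bigr).
\]
Thus $\nu$ counts all the poles in $\Omega$, while $\mu_*$ counts those met by one squaring orbit at
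the corresponding stages. We have $\mu_*\le\nu\le Ln$.

\begin{lemma}[Tail windows]
\label{lem:windows}
There are spaces $E_0,\ldots,E_n$ of dimension at most $2L+3+\nu$ such that $1\in E_0$ and
$T_{m,b}E_m\subset E_{m+1}$. In suitable bases, each column of the matrix of
$T_{m,b}:E_m\to E_{m+1}$ has at most $5L+5+\mu_*$ nonzero entries.
\end{lemma}

\begin{proof}
Put $R=L+1$ and $E_m=E(R,\mu_m)$, with the basis \eqref{eq:basis}, where
\[
 \mu_m(\zeta):=\max_{\xi^{2^m}=\zeta}\ \sum_{i<m}\pi_i\bigl(\xi^{2^i}\bigr).
\]
A pole $\eta$ of $c^{[i]}$ contributes to $\mu_m$ only at $\eta^{2^{m-i}}$, so $|\mu_m|\le\nu$. The
definition also gives $\mu_m\le\mu_*$ and $\mu_{m+1}(\zeta^2)\ge\mu_m(\zeta)+\pi_m(\zeta)$.

A basis vector $u$ of $E_m$ lies in $E(R,\mu)$ for some $\mu\le\mu_m$ with $|\mu|\le\mu_*$. Hence
$z^{-b}c^{[m]}u$ lies in $E(2R,\mu+\pi_m)$, whose dimension is at most
$4R+1+\mu_*+L=5L+5+\mu_*$. The map $\Lambda$ sends $z^i$ to $z^{i/2}$ or to zero. Together with
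\eqref{eq:tail}, this shows that it sends each basis vector of $E(2R,\mu+\pi_m)$ to a multiple of a
basis vector of $E_{m+1}$.
\end{proof}

\subsection{Network realization}

\begin{theorem}[Exact realization for rational masks]
\label{thm:upper}
Let the masks be rational of order at most $L$, let $f$ be compactly supported and CPwL, and let $J$
be a compact interval. There is a constant $C=C(L,f,J)$ such that $F_n$ is realized on $J$ with
\[
 \text{width}\le C(1+\nu),\qquad
 \text{depth}\le Cn,\qquad
 \text{size}\le C(1+\mu_*)(1+\nu)n .
\]
In particular, width and depth are $O(n)$. For a stationary cascade the size is $O(n^2)$.
\end{theorem}

\begin{proof}
Write \eqref{eq:digits} in the bases of Lemma~\ref{lem:windows}, and let $\lambda_q$ represent the
functional $[z^q]$ on $E_n$. Separate real and imaginary parts, and pad the matrices with zeros to a
common dimension. Lemma~\ref{lem:network} then applies with $w=O(1+\nu)$ and
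$\sigma=O((1+\mu_*)(1+\nu))$. For $\xi\in\Omega$ the points $\xi^{2^m}$ are distinct, so
$\mu_*\le L$ in the stationary case.
\end{proof}

\section{Masks with a bounded window}
\label{sec:bounded}

Zeros of the symbol may cancel poles introduced at other stages, so the windows above need not be
minimal. We now decide when a stationary cascade can be stored in bounded dimension.

For a stationary cascade define
\[
 w_n:=\dim\operatorname{span}\{\Lambda^n(z^{-k}a):0\le k<2^n\}.
\]
If $h\ne0$ is a seed supported in $[\frac14,\frac34]$, then $w_n$ is the dimension of the span of the
fiber vectors $(V^nh(t+i))_{i\in\Z}$, $0\le t\le1$. It is thus the least dimension of a linear space
that holds these vectors.

A \emph{chain} is a sequence $(\xi_m)_{m\in\Z}$ in $\Omega$ with $\xi_{m+1}=\xi_m^2$. Its points have
distinct moduli. We write $\ord_\zeta c$ for the order of $c$ at $\zeta$, counted negatively at a
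pole.

\begin{theorem}[Window dichotomy]
\label{thm:dichotomy}
For a nonzero rational mask, the following conditions are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The sequence $(w_n)$ is bounded.
\item Every chain satisfies $\sum_{m\in\Z}\ord_{\xi_m}c\ge0$.
\item One has $c(z)=p(z)g(z)/g(z^2)$ for a real Laurent polynomial $p$ and a real rational function
$g$ without zeros or poles on the unit circle.
\end{enumerate}
If they hold, then for every compactly supported CPwL seed, $V^nf$ is realized on each compact
interval with fixed width and depth $O(n)$. If they fail, then $w_n=\Theta(n)$.
\end{theorem}

\begin{proof}
\emph{Condition (c) implies (a) and the realization.} The product in \eqref{eq:iterate} telescopes
to
\[
 a(z)=\frac{g(z)}{g(z^{2^n})}\prod_{m<n}p\bigl(z^{2^m}\bigr).
\]
Let $T'_{m,b}$ be the branch maps of the masks $gp,p,\ldots,p$, for which $\nu$ is independent of
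$n$. By \eqref{eq:projection} and \eqref{eq:digits},
\[
 \Lambda^n(z^{-k}a)=g^{-1}\,T'_{n-1,b_{n-1}}\cdots T'_{0,b_0}1 .
\]
Lemma~\ref{lem:windows} gives (a). Lemma~\ref{lem:network}, with the functionals
$u\mapsto[z^q](u/g)$, gives the realization.

\emph{Condition (b) implies (c).} For $\zeta\in\Omega$ define the integer
\[
 \kappa(\zeta):=\max\Bigl\{-\sum_{m<0}\ord_{\xi_m}c:\ (\xi_m)\text{ is a chain with }
 \xi_0=\zeta\Bigr\}.
\]
Shifting a chain by one step shows that
\begin{equation}
\label{eq:potential}
 \ord_\zeta c+\kappa(\zeta^2)-\kappa(\zeta)\ge0 .
\end{equation}
We claim that $\kappa$ has finite support. Let $Z$ be the finite set of zeros and poles of $c$ in
$\Omega$, and let $\mathcal O=\{\xi^{2^m}:\xi\in Z,\ m\ge0\}$. Then $\kappa=0$ outside $\mathcal O$.
For all but finitely many $\zeta\in\mathcal O$, the forward orbit of $\zeta$ misses $Z$, and (b)
gives $\kappa(\zeta)\le0$. If both square roots of $\zeta$ lie in $\mathcal O$, they lie on two
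different forward orbits of points of $Z$, and these orbits first meet at $\zeta$. This happens for
only finitely many $\zeta$. For any other $\zeta$, a chain through a square root outside
$\mathcal O$ gives $\kappa(\zeta)\ge0$. The claim follows.

Set $g(z)=\prod_\zeta(z-\zeta)^{\kappa(\zeta)}$. This function is real because $\kappa$ is invariant
under conjugation. By \eqref{eq:potential}, $p(z):=c(z)g(z^2)/g(z)$ has no pole in $\Omega$. It has
none on the unit circle either, so it is a Laurent polynomial.

\emph{If (b) fails, then $w_n=\Theta(n)$.} The upper bound is Lemma~\ref{lem:windows}. For the lower
bound, let $c$ have order at most $L$, and let $\cP$ be the ring of complex Laurent polynomials. The
function $a$ has a denominator of degree less than $L2^n$. Hence, modulo $\cP$, the space $\cP a$ is
spanned by the $z^{-k}a$ with $0\le k<L2^n$. Since $\Lambda\cP\subset\cP$, identity
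\eqref{eq:projection} shows that
\[
 X:=\bigl(\Lambda^n(\cP a)+\cP\bigr)/\cP
\]
is spanned by the classes of $z^{-i}\Lambda^n(z^{-k}a)$ with $0\le i<L$ and $0\le k<2^n$. Thus
$\dim X\le Lw_n$. The same identity shows that multiplication by $z$ preserves $X$. By the
Cayley--Hamilton theorem, a nonzero polynomial $\chi$ of degree at most $Lw_n$ annihilates $X$. From
\[
 a(z)=\sum_{0\le k<2^n}z^k\,\bigl(\Lambda^n(z^{-k}a)\bigr)\bigl(z^{2^n}\bigr)
\]
we conclude that $\chi(z^{2^n})a(z)\in\cP$.

Take a chain with negative sum, and choose $m_0$ so that $\ord_{\xi_m}c=0$ for $|m|>m_0$. For
$m_0\le i\le n-1-m_0$ we have
\[
 \ord_{\xi_{-i}}a=\sum_{m=-i}^{n-1-i}\ord_{\xi_m}c<0,
\]
and therefore $\chi(\xi_{n-i})=0$. These zeros are distinct, so $Lw_n\ge n-2m_0$. In particular, (a)
implies (b).
\end{proof}

\begin{example}
Cubic cardinal spline interpolation has the symbol
\[
 \frac{(1+z)^4}{8z^2}\cdot\frac{z^{-1}+4+z}{z^{-2}+4+z^2}.
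\]
It satisfies (c), so its iterates have fixed width and linear depth although the mask is infinite.
The third-order Butterworth symbol $(1+z)^3/(3+z^2)$ has poles but no zeros in $\Omega$. It violates
(b), and its window grows linearly.
\end{example}

\section{Products of network values}
\label{sec:products}

A lower bound on the window does not by itself apply to networks, which need not evaluate a linear
cascade. We now give a bound that applies to every network, and use it to show that the quadratic
order in Theorem~\ref{thm:upper} is attained.

\subsection{A dimension bound}

Let $\mathcal N:\R^d\to\R$ be a ReLU network and let $K$ be a subfield of $\CC$. Define
\[
 \cL:=\operatorname{span}_K\bigl(\{1\}\cup\{\mathcal N(t):t\in\Q^d\}\bigr)\subset\CC,
\]
and let $\cL^m$ be the $K$-span of all products of $m$ elements of $\cL$. Since $1\in\cL$, it
contains all shorter products as well. The next lemma adapts the counting argument of \cite{SS}.

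\begin{lemma}[Product dimension]
\label{lem:dimension}
Suppose that $\mathcal N$ has size $S$ and depth $D$, with arbitrary real weights. If
$\dim_K\cL^m\ge2^B$ for some $m\ge1$ and $B>0$, then
\begin{equation}
\label{eq:dimension}
 S\ge\frac{B}{\log_2(m+1)}
 \qquad\text{and}\qquad
 S\ge\frac{B}{2\log_2\bigl(1+3m(D+1)/B\bigr)} .
\end{equation}
\end{lemma}

\begin{proof}
List the nonzero weights and biases as $\omega_1,\ldots,\omega_S$. At a fixed $t\in\Q^d$, each ReLU
unit multiplies its input by $0$ or $1$. Expanding the layers writes $\mathcal N(t)$ as a rational
linear combination of monomials in the $\omega_i$, each containing at most one factor from each of
the $D+1$ affine maps. Consequently $\cL^m$ lies in the $K$-span of the monomials that have degree
at most $m$ in each $\omega_i$ and total degree at most $N:=m(D+1)$. Hence
\[
 2^B\le(m+1)^S
 \qquad\text{and}\qquad
 2^B\le\binom{S+N}{S}.
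\]
The first inequality gives the first bound. For $x>0$ we have $x^S\binom{S+N}{S}\le(1+x)^{S+N}$, so
the second inequality gives
\[
 B\le S\log_2(1+1/x)+\tfrac32Nx .
\]
Taking $x=B/(3N)$ completes the proof.
\end{proof}

\subsection{One pole per stage}

Let $p$ be a real polynomial of degree at most $L$ with $p(0)\ne0$, and let $f\ne0$ be CPwL with
$\supp f\subset[0,L]$. Choose a rational $\tau$ with $f(\tau)\ne0$ at distance less than one from
the left endpoint of $\supp f$. Then
\[
 \varphi(z):=\sum_{k\in\Z}f(\tau+k)z^k
\]
is a polynomial with $\varphi(0)\ne0$. Let $K$ be the field generated by the coefficients of $p$ and
$\varphi$.

\begin{theorem}[Quadratic cost]
\label{thm:quadratic}
Let $r_0,r_1,\ldots\in(0,1)$ be algebraically independent over $K$, and set
\[
 c^{[m]}(z)=\frac{p(z)}{1-r_mz}.
\]
Then $F_n$ is realized on $[0,L+1]$ with depth $O(n)$ and size $O(n^2)$. Conversely, for $n\ge14$,
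every realization on this interval with size $S$ and depth $D$ satisfies
\[
 S\ge\frac{n^2}{4\log_2(n+1)}
 \qquad\text{and}\qquad
 S\ge\frac{n^2}{8\log_2\bigl(1+12(D+1)/n\bigr)} .
\]
Thus depth $O(n)$ forces size $\Omega(n^2)$, and fixed width forces depth $\Omega(n^2/\log n)$.
\end{theorem}

\begin{proof}
If $\xi^{2^i}=1/r_i$ and $\xi^{2^j}=1/r_j$ with $i<j$, then $r_j=r_i^{2^{j-i}}$, which is excluded.
Hence $\mu_*\le1$, and Theorem~\ref{thm:upper} gives the upper bound.

Consider any realization. By \eqref{eq:iterate},
\[
 [z^k](a\varphi)=F_n\bigl(2^{-n}(\tau+k)\bigr)\in\cL,
 \qquad 0\le k<2^n .
\]
The polynomial $P(z):=\varphi(z)\prod_{m<n}p(z^{2^m})$ has nonzero constant term, so it is
invertible in $K[[z]]$. For each $j<n$ we have the identity of formal power series
\[
 \frac1{1-r_jz^{2^j}}
 =P(z)^{-1}\,a(z)\varphi(z)\prod_{i<n,\ i\ne j}\bigl(1-r_iz^{2^i}\bigr).
\]
Write $r^\alpha=\prod_{i<n}r_i^{\alpha_i}$. Comparing the coefficients of $z^{k2^j}$ gives
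\[
 r_j^k\in\sum_{\alpha\in\{0,1\}^n}r^\alpha\cL,
 \qquad 0\le k<2^{n-j}.
\]
Multiplying one such power for each $j$, we obtain
\[
 \prod_{j<n}r_j^{k_j}\in\sum_{\alpha\in\{0,\ldots,n\}^n}r^\alpha\cL^n,
 \qquad 0\le k_j<2^{n-j}.
\]
The $2^{n(n+1)/2}$ monomials on the left are linearly independent over $K$. Therefore
\[
 \dim_K\cL^n\ge\frac{2^{n(n+1)/2}}{(n+1)^n}\ge2^{n^2/4},
\]
where the last step uses $\log_2(n+1)\le(n+2)/4$ for $n\ge14$. Now apply
Lemma~\ref{lem:dimension} with $m=n$ and $B=n^2/4$. The last assertion follows because $S=O(D)$ at
fixed width.
\end{proof}

\begin{remark}
Since $K$ is countable, the hypothesis holds almost surely when the $r_m$ are drawn independently
and uniformly from intervals $(0,\varepsilon_m)\subset(0,1)$, however small. The linear size bound
for stage-dependent finite masks \cite{liwang,lattice} is therefore lost under arbitrarily small
rational perturbations. When $K=\Q$, the Lindemann--Weierstrass theorem gives the explicit choice
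$e^{-\sqrt2},e^{-\sqrt3},e^{-\sqrt5},\ldots$, with the primes under the radicals.
\end{remark}

\section{Stationary masks of exponential cost}
\label{sec:exp}

We now fix a single symbol. The last factor of the product \eqref{eq:iterate} has exponentially many
poles, and a finite linear combination of samples can isolate any one of them. For a univariate
rational symbol the resulting residue is a rational function of that pole. In the two examples
below it involves a square root, and these square roots are independent.

\subsection{Independent square roots}

Let $n\ge2$ and $M=2^{n-1}$. Throughout this section $K\subset\CC$ is the splitting field of $X^M-2$
over $\Q$, and
\[
 \Theta:=\{\theta\in\CC:\theta^M=\tfrac12\}\subset K,
 \qquad
 \Delta_\theta:=1-\frac{\theta^2}4 .
\]
Every $\theta\in\Theta$ has $|\theta|<1$, and
\begin{equation}
\label{eq:split}
 1-\tfrac12y^M=\prod_{\theta\in\Theta}(1-\theta y).
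\end{equation}
Let $\Theta_+$ contain one element of each pair $\pm\theta$, so that $|\Theta_+|=2^{n-2}$.

\begin{lemma}[Independence]
\label{lem:roots}
The products $\prod_{\theta\in I}\sqrt{\Delta_\theta}$, where $I$ ranges over the subsets of
$\Theta_+$, are linearly independent over $K$.
\end{lemma}

\begin{proof}
By Kummer theory for quadratic extensions, it suffices to show that no nonempty product of distinct
$\Delta_\theta$, $\theta\in\Theta_+$, is a square in $K$. Setting $y=\frac12$ in \eqref{eq:split}
gives
\begin{equation}
\label{eq:norm}
 \prod_{\theta\in\Theta_+}\Delta_\theta=\frac{2^{M+1}-1}{2^{M+1}} .
\end{equation}
The numerator is congruent to $3$ modulo $4$, so some odd prime $\ell$ divides it to an odd power.

The discriminant of $X^M-2$ is a power of two up to sign. Hence $\ell$ is unramified in $K$, and the
$\ell$-adic valuation extends to a valuation $v:K^\times\to\Z$. The roots of $X^M-2$ and their
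nonzero differences have valuation zero. The same then holds for their reciprocals $\theta\in\Theta$
and the nonzero differences of these. Thus $v(\Delta_\theta)\ge0$, and for distinct
$\theta,\theta'\in\Theta_+$,
\[
 v(\Delta_\theta-\Delta_{\theta'})=v(\theta'-\theta)+v(\theta'+\theta)=0 .
\]
So $v(\Delta_\theta)$ is positive for at most one $\theta\in\Theta_+$. By \eqref{eq:norm} it is
positive for exactly one, and there it is odd.

The polynomial $X^M-2$ is irreducible by Eisenstein's criterion, so the Galois group of $K$ acts
transitively on $\Theta$. Composing $v$ with automorphisms gives, for each $\theta\in\Theta_+$, an
integer valuation that is odd on $\Delta_\theta$ and zero on all the other $\Delta_{\theta'}$,
$\theta'\in\Theta_+$. A product containing $\Delta_\theta$ once is therefore not a square.
\end{proof}

\subsection{A rational mask in the plane}

Call a compactly supported CPwL seed on $\R^d$ \emph{cardinal} if $f(0)=1$ and $f(k)=0$ for all
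other $k\in\Z^d$. The usual nodal hats are examples. For a cardinal seed, \eqref{eq:iterate} gives
\begin{equation}
\label{eq:samples}
 (V^nf)(2^{-n}k)=a_k,\qquad k\in\Z^d .
\end{equation}

Put $\phi(x)=(x+x^{-1})/4$. For an integer $s\ge0$, consider the symbol
\begin{equation}
\label{eq:planar}
 c(x,y)=\Bigl(\frac{(1+x)(1+y)}4\Bigr)^{s}\,
 \frac1{\bigl(1-\phi(x)/y\bigr)\bigl(1-y/2\bigr)} .
\end{equation}
Since $|\phi|\le\frac12$ on the unit circle, the mask is obtained by expanding two geometric series.
It is nonnegative, decays exponentially, and has sum $4$. The case $s=0$ is the symbol from the
introduction. We include the spline factor to show that imposing sum rules does not help.

\begin{theorem}[Exponential cost in the plane]
\label{thm:planar}
Let $V$ have the symbol \eqref{eq:planar}, let $f$ be cardinal, and let $n\ge2$. Suppose that a ReLU
network of size $S$ and depth $D$ agrees with $V^nf$ at the points of $2^{-n}\Z^2$ in
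$[-s-1,s+1]^2$. Then
\[
 S\ge\frac{2^{n-2}}{n}
 \qquad\text{and}\qquad
 S\ge\frac{2^{n-3}}{\log_2(3D+4)} .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:samples}, the space $\cL$ contains $a_k$ whenever $\|k\|_\infty\le(s+1)2^n$. Fix
$\theta\in\Theta$. We show that $\sqrt{\Delta_\theta}\in\cL$.

The product in \eqref{eq:iterate} is
\[
 a(x,y)=\frac{P(x,y)}
 {\prod_{m<n}\bigl(1-\phi(x^{2^m})y^{-2^m}\bigr)\bigl(1-\frac12y^{2^m}\bigr)},
 \qquad
 P(x,y)=\prod_{m<n}\Bigl(\frac{(1+x^{2^m})(1+y^{2^m})}4\Bigr)^{s}.
\]
The polynomial $P$ has degree $e:=s(2^n-1)$ in each variable, and it does not vanish when $|x|>1$
and $|y|>1$. Split the factor $1-\frac12y^M$ by \eqref{eq:split}, and let $Q_\theta$ be the product
of all factors of the denominator other than $1-\phi(x)/y$ and $1-\theta y$. This is a Laurent
polynomial over $K$ whose exponents have absolute value less than $2^n$. Define
\[
 u(x,y):=Q_\theta(x,y)\,a(x,y)=\frac{P(x,y)}{\bigl(1-\phi(x)/y\bigr)(1-\theta y)} .
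\]
Its coefficients $u_{e,e}$ and $u_{e+1,e}$ are $K$-linear combinations of coefficients $a_k$ with
$\|k\|_\infty\le e+2^n\le(s+1)2^n$. Both therefore lie in $\cL$.

We now compute them. For $|x|=1$ and $l\ge0$,
\[
 [y^l]\,\frac1{(1-\phi(x)/y)(1-\theta y)}
 =\sum_{i\ge0}\phi(x)^i\theta^{l+i}
 =\frac{\theta^l}{1-\theta\phi(x)} .
\]
Since $P$ has degree $e$ in $y$, it follows that
\[
 [y^e]\,u=\frac{\theta^eP(x,1/\theta)}{1-\theta\phi(x)} .
\]
The equation $\xi+\xi^{-1}=4/\theta$ has the reciprocal roots
$\frac2\theta(1\pm\sqrt{\Delta_\theta})$. Neither lies on the unit circle, because $|4/\theta|>2$.
Let $\xi$ be the root with $|\xi|<1$. Then
\[
 \frac1{1-\theta\phi(x)}
 =\frac{1+\xi^2}{(1-\xi x)(1-\xi/x)}
 =\frac{1+\xi^2}{1-\xi^2}\sum_{k\in\Z}\xi^{|k|}x^k .
\]
Since $P$ has degree $e$ in $x$, we obtain
\[
 u_{k,e}=\gamma\,\xi^k\quad(k\ge e),
 \qquad
 \gamma:=\theta^eP(1/\xi,1/\theta)\,\frac{1+\xi^2}{1-\xi^2}.
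\]
Here $\gamma$ is a nonzero element of $K(\xi)=K(\sqrt{\Delta_\theta})$, and this field has degree two
over $K$ by Lemma~\ref{lem:roots}. Hence $\gamma\xi^e$ and $\gamma\xi^{e+1}$ form a $K$-basis of it.
Both lie in $\cL$, so $\sqrt{\Delta_\theta}\in\cL$.

With $m=2^{n-2}$, the space $\cL^m$ now contains all $2^m$ products in Lemma~\ref{lem:roots}.
Lemma~\ref{lem:dimension} applies with $B=m$, and $\log_2(m+1)\le n$ gives the stated bounds.
\end{proof}

Summing the translates in \eqref{eq:iterate} one by one realizes $V^nf$ on the square with size
$O(4^n)$. The least size is therefore $2^{\Theta(n)}$, whereas it is $O(n)$ for every finite
truncation of the same mask \cite{lattice}.

\subsection{An algebraic mask on the line}

The same square roots show that Theorem~\ref{thm:upper} does not extend from rational to algebraic
symbols, even with a weaker polynomial bound.

\begin{theorem}[Exponential cost on the line]
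\label{thm:algebraic}
Let $V$ have the symbol
\[
 c(z)=\Bigl(1-\frac1{2z}\Bigr)^{-1}\Bigl(1-\frac z2\Bigr)^{-1/2},
\]
with the principal square root, and let $f$ be cardinal. For $n\ge2$, every ReLU network that
realizes $V^nf$ on $[0,1]$ has size at least $2^{n-2}/n$.
\end{theorem}

\begin{proof}
The function $G(z):=\prod_{m<n}(1-\frac12z^{2^m})^{-1/2}$ is holomorphic near the closed unit disk,
and $a(z)=G(z)/\prod_{m<n}(1-\frac12z^{-2^m})$. By \eqref{eq:split}, for each $\theta\in\Theta$
there is a polynomial $Q_\theta$ over $K$, of degree less than $2^n$, such that
\[
 Q_\theta(1/z)\,a(z)=\frac{G(z)}{1-\theta/z}.
\]
The constant coefficient on the right is $G(\theta)$. On the left it is a $K$-linear combination of
$a_0,\ldots,a_{2^n-1}$. Hence $G(\theta)\in\cL$ by \eqref{eq:samples}. The factors with $m\ge1$ take
equal values at $\theta$ and $-\theta$, so
\[
 G(\theta)G(-\theta)
 =\pm\frac1{\sqrt{\Delta_\theta}}\prod_{1\le m<n}\bigl(1-\tfrac12\theta^{2^m}\bigr)^{-1}.
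\]
This is a nonzero $K$-multiple of $\sqrt{\Delta_\theta}$, which therefore lies in $\cL^2$.
Lemma~\ref{lem:roots} gives $\dim_K\cL^M\ge2^{M/2}$. Apply Lemma~\ref{lem:dimension} with $m=M$ and
$B=M/2$, and use $\log_2(M+1)\le n$.
\end{proof}

\section{Conclusion}

Finite support of the mask cannot be replaced by finite memory in the linear-size realization
theorem. On the line, recursive filters remain tractable because each pole adds one tail coordinate
to the cascade. This gives quadratic size for every fixed rational mask, and generic stage-dependent
poles require that size at linear depth. In the plane, one fixed rational symbol already forces
exponential size at every depth.

Two cases remain open. For a fixed univariate mask that violates condition (b) of
Theorem~\ref{thm:dichotomy}, such as the Butterworth mask, we do not know whether some network has
subquadratic size. In the plane, our proof uses recursions running in opposite directions. It does
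not decide whether one-sided rational masks, such as $1/(4-x-y)$, admit realizations of polynomial
size.

\begin{thebibliography}{99}

\bibitem{BCCD}
J.~P. Bell, F.~Chyzak, M.~Coons, and P.~Dumas,
Becker's conjecture on Mahler functions,
\emph{Trans. Amer. Math. Soc.} 372 (2019).

\bibitem{loop}
B.~Bolorkhuu and T.~Gantumur,
Exact loop controllers for ReLU realization of homogeneous curve refinements,
arXiv:2605.01655.

\bibitem{BM}
A.~Bostan and R.~Mori,
A simple and fast algorithm for computing the $N$-th term of a linearly recurrent sequence,
\emph{Symposium on Simplicity in Algorithms}, SIAM, 2021.

\bibitem{refinable}
I.~Daubechies, R.~DeVore, N.~Dym, S.~Faigenbaum-Golovin, S.~Z. Kovalsky, K.-C. Lin, J.~Park,
G.~Petrova, and B.~Sober,
Neural network approximation of refinable functions,
\emph{IEEE Trans. Inform. Theory} 69 (2023); arXiv:2107.13191.

\bibitem{atlas}
T.~Gantumur,
Neural network realization of binary refinement iterates via a two-chart atlas selector,
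arXiv:2608.02624.

\bibitem{periodization}
T.~Gantumur,
Exact ReLU realization of lattice refinement via periodization,
arXiv:2612.46564.

\bibitem{lattice}
T.~Gantumur and B.~Bolorkhuu,
Atlas selectors and residual memory for exact ReLU realization of lattice refinement iterates,
arXiv:2612.33135.

\bibitem{HV}
C.~Herley and M.~Vetterli,
Wavelets and recursive filter banks,
\emph{IEEE Trans. Signal Process.} 41 (1993).

\bibitem{KM}
N.~Krishnan and E.~Mossel,
Depth lower bounds for ReLU networks with binary inputs,
arXiv:2606.18540.

\bibitem{liwang}
Y.~Li and Y.~Wang,
Chronological stability for nonstationary matrix refinement,
arXiv:2609.13981.

\bibitem{Lokam}
S.~V. Lokam,
Quadratic lower bounds on matrix rigidity,
\emph{Theory and Applications of Models of Computation}, Springer, 2006.

\bibitem{SS}
V.~Shoup and R.~Smolensky,
Lower bounds for polynomial evaluation and interpolation problems,
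\emph{Comput. Complexity} 6 (1996/97).

\bibitem{SSZ}
G.~Strang, V.~Strela, and D.-X. Zhou,
Compactly supported refinable functions with infinite masks,
\emph{Contemp. Math.} 247, Amer. Math. Soc., 1999.

\end{thebibliography}

\end{document}
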